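# Localizing the Myerson-Taylor Interaction Index via Percolation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Myerson-Taylor index explains a graph neural network by evaluating it on the connected subgraphs of its input. These subgraphs are exponentially many and may span the whole graph, so the index appears both expensive and unrelated to the local way in which such networks operate. We prove that the index is local for every bounded model on every bounded-degree graph, with no assumption on the architecture. On a graph with $n$ nodes, discarding all subgraphs with more than $s$ nodes changes the index of any fixed order by $O(\sqrt{n/s})$ in Euclidean norm. Discarding all subgraphs of diameter above $r$ changes it by $O(\sqrt{n/(r\log r)})$. Both rates are optimal, and the case of order one gives a locality theorem for the Myerson value. We then determine the deterministic and randomized query complexity of the index. For pairwise interactions and error $\varepsilon\sqrt n$, the randomized complexity is $\Theta(n/\varepsilon^2)$. The main tool is a Fourier inequality for sums over the clusters of site percolation that holds on all finite graphs.

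## 1 Introduction

Many explainers for graph neural networks (GNNs) treat nodes as players and the network output as the worth of a coalition (Yuan et al., 2021; Zhang et al., 2022). Bui et al. (2024) introduced the Myerson-Taylor index for this setting. It scores interactions among up to $k$ nodes, and it evaluates the network only on connected subgraphs. For $k=1$ it is the value of Myerson (1977). Their explainer, MAGE, extracts motifs from the case $k=2$. The work leaves three questions about the index unanswered.

*First*, how far does it see? The index lets information cross an entire connected component, whereas a GNN passes messages for a limited number of hops. Bui et al. (2024) pose this mismatch as an open question.

*Second*, which model evaluations determine it? Connectivity is meant to keep the explainer away from inputs unlike the training data. However, a connected subgraph can be nearly the whole input or a single edge.

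*Finally*, how many evaluations does it need? The exact index involves exponentially many subgraphs. For permutation sampling, the usual entry-by-entry variance bound gives $O(n^{2k-1}/\varepsilon^2)$ evaluations for error $\varepsilon\sqrt n$ on a bounded-degree graph.

**Proposed work.** We answer these questions for models with bounded output, such as class probabilities, on graphs of bounded degree. In this setting the index has norm $O(\sqrt n)$, and this order is attained on every connected graph.

- Subgraphs of diameter above $r$ contribute $O(\sqrt{n/(r\log r)})$. Up to this error, the Myerson-Taylor index of any black box is the Shapley-Taylor index of a sum of node outputs with receptive field $r+1$ (Theorem 4.3).
- Subgraphs with more than $s$ nodes contribute $O(\sqrt{n/s})$ (Theorem 4.1). In contrast, changing the model only on $k$-node fragments can move the index by $\Omega(\sqrt n)$ (Proposition 4.2).
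- For fixed accuracy, a number of evaluations linear in $n$ suffices at every order, even deterministically. We give matching upper and lower bounds in terms of the accuracy (Theorem 4.6).

Both locality rates are optimal (Theorem 4.4). They do not follow from bounding the weight of large subgraphs, because on an expander that weight does not decay. A model can use it to give one node a constant score. What we prove is that a single bounded model cannot do so for many nodes at once.

## 2 Related Work

**Explainability for GNN models.** The closest earlier method is C-Shapley (Chen et al., 2019), which sums over connected sets near a node and is motivated by the Myerson value. Its guarantee compares it with the Shapley value under approximate conditional independence. GraphSHAP-IQ (Muschalik et al., 2025) computes exact Shapley interactions from receptive fields when pooling and readout are linear. Its authors find that deep readouts create interactions beyond the receptive fields. TN-SHAP-G (Heidari and Rabusseau, 2026) fits a tensor network, also for Myerson games, and is accurate when the game has a low-rank structure. These methods assume structure in the model, while we assume only a bound on its output. Slack et al. (2020) showed that explanations can be manipulated through off-distribution inputs. Our results identify which connected inputs allow this for the Myerson-Taylor index.

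**Cooperative game theory.** Skibski et al. (2019) compute the Myerson value exactly by enumerating connected coalitions. Tarkowski et al. (2020) study Monte Carlo estimators, including one that treats the smallest and largest coalitions exactly. Uribarri and Matakos (2026) give lower bounds for exact Shapley values and interactions in games of bounded interaction order. Our integral formula specializes those of Owen (1972) and Sundararajan et al. (2020). We are not aware of an earlier locality theorem for the Myerson value of an arbitrary bounded game.

**Percolation and Fourier analysis.** Aizenman, Kesten and Newman (1987) used the fact that the present and absent parts of a large explored cluster nearly balance. The two-ghost inequality of Hutchcroft (2020) is a quantitative form of this idea on unimodular transitive graphs; see Tran and Nguyen (2026) for a site version. Schramm and Steif (2010) bounded the Fourier weight of functions computed by algorithms that rarely read any given bit. We use one step of their argument (Lemma A.1). The new ingredient is a choice of starting points and budgets for the explorations that depends on the Fourier coefficients being estimated. This choice handles every order and every graph without any symmetry.

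## 3 Preliminaries

Let $G=(V,E)$ have $n$ nodes, degrees $d_i$, and maximum degree at most $\Delta\ge1$. A *model* is a function $f:2^V\to\mathbb R$, and it is *bounded* if $|f|\le1$. The letter $C$ always denotes a nonempty connected set of nodes. We write $\partial C$ for the nodes outside $C$ that are adjacent to it, and $\operatorname{diam}(C)$ for the diameter of the subgraph induced by $C$. The symbols $K$ and $c$ denote positive constants that depend only on $k$ and $\Delta$ and may change between statements. Asymptotic notation hides the same dependence.

**The Myerson-Taylor index.** Let $\zeta(T)$ be the set of components induced by $T\subseteq V$. For a model $f$ and a set function $g$, put
$$
f|_E(T)=\sum_{C\in\zeta(T)}f(C),\qquad \delta_Sg(T)=\sum_{W\subseteq S}(-1)^{|S|-|W|}g(T\cup W).
$$

**Definition 3.1 (Bui et al., 2024).** For $|S|=k$,
$$
\Psi^k_S(f)=\frac kn\sum_{T\subseteq V\setminus S}\binom{n-1}{|T|}^{-1}\delta_Sf|_E(T).
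$$
For $|S|<k$, $\Psi^k_S(f)=\delta_Sf|_E(\emptyset)$.

This is the Shapley-Taylor index of $f|_E$. The entries with $|S|<k$ vanish unless $S$ is connected. They need $O(n)$ evaluations in total, and none of our truncations changes them. We therefore let $\Psi^k(f)$ denote the vector of entries with $|S|=k$. Besides the Euclidean norm $\|\cdot\|$, we use
$$
\|a\|_d^2=\sum_{|S|=k}\frac{a(S)^2}{d(S)},\qquad d(S)=\sum_{i\in S}(d_i+1).
$$
Note that $\|a\|^2\le k(\Delta+1)\|a\|_d^2$.

**Site percolation.** For $p\in(0,1)$, let $x_i$ be independent Bernoulli$(p)$ variables, and let $T=\{i:x_i=1\}$ be the set of *present* nodes. Its components are called *clusters*. The event $\mathcal E_C$ that $C$ is a cluster has probability
$$
P_p(C)=p^{|C|}(1-p)^{|\partial C|}.
$$
The functions $\chi_S=\prod_{i\in S}(x_i-p)/\sqrt{p(1-p)}$ are orthonormal. Let $\widehat f_p$ be the vector with entries $\mathbb E_p[f|_E(T)\chi_S]$ for $|S|=k$.

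Define $\xi_{C,p}(S)=p^{-j}(p-1)^{-(k-j)}$ if $S\subseteq C\cup\partial C$ and $|S\cap C|=j$. Set $\xi_{C,p}(S)=0$ if $S\not\subseteq C\cup\partial C$.

**Lemma 3.2 (Percolation formula).** For every model,
$$
\Psi^k(f)=k\int_0^1p^{-k/2}(1-p)^{k/2-1}\,\widehat f_p\,dp=\sum_Cf(C)\,a_C, \tag{1}
$$
where $a_C=k\int_0^1(1-p)^{k-1}P_p(C)\,\xi_{C,p}\,dp$. In particular, if $S\subseteq C\cup\partial C$ and $|S\cap C|=j$, then
$$
a_C(S)=(-1)^{k-j}\,k\int_0^1p^{|C|-j}(1-p)^{|\partial C|+j-1}\,dp. \tag{2}
$$

All proofs are in Appendix A.

## 4 Locality of the Myerson-Taylor Index

### 4.1 Subgraph Size

Let $f_{\le s}$ agree with $f$ on connected sets of at most $s$ nodes and vanish elsewhere.

**Theorem 4.1 (Size locality).** For every graph, every bounded model $f$ and every $s\ge2k$,
$$
\|\Psi^k(f)-\Psi^k(f_{\le s})\|_d\le\kappa_k\sqrt{n/s},
$$
where $\kappa_1=48$ and $\kappa_k=15k(e\Delta)^{k/2-1}\ln(e^2\Delta)$ for $k\ge2$. In particular,
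$$
\|\Psi^k(f)-\Psi^k(f_{\le s})\|\le K\sqrt{n/s}.
$$

For the Myerson value, the weighted bound has an absolute constant and needs no restriction on degrees. For every order, at most $K^2n/(s\eta^2)$ entries change by more than $\eta$. The next result gives the scale against which these errors should be read.

**Proposition 4.2 (Fragments).** Let $G$ be connected with $n\ge k$. Every bounded model satisfies $\|\Psi^k(f)\|\le K\sqrt n$. Moreover, every bounded model can be altered on $k$-node subgraphs alone, remaining bounded, so that its index moves by at least $\sqrt{n/k}/(\Delta+1)$.

Consider a classifier trained on large sparse graphs. Replacing all its outputs on subgraphs with more than $s$ nodes, including its prediction on the input itself, moves the pairwise index by $O(\sqrt{n/s})$. Replacing its outputs on isolated edges can move it by $\Omega(\sqrt n)$. Restricting to connected subgraphs therefore does not by itself protect an explanation from out-of-distribution behavior.

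### 4.2 Receptive Field

Let $f^{(r)}$ agree with $f$ on connected sets of diameter at most $r$ and vanish elsewhere. A set of diameter above $r$ has more than $r$ nodes, so Theorem 4.1 already gives an error of $O(\sqrt{n/r})$. The true rate is smaller.

**Theorem 4.3 (Hop locality).** For every graph of maximum degree at most $\Delta$, every bounded model $f$ and every integer $r\ge4k$,
$$
\|\Psi^k(f)-\Psi^k(f^{(r)})\|\le K\sqrt{\frac n{r\ln r}}.
$$

To relate this to message passing, let $C_v$ be the component of $v$ in $T$, and write
$$
f^{(r)}|_E(T)=\sum_{v\in T}\mathrm{out}_v(T),\qquad \mathrm{out}_v(T)=\frac{f(C_v)}{|C_v|}\,\mathbf 1\{\operatorname{diam}(C_v)\le r\}.
$$
The number $\mathrm{out}_v(T)$ is determined by the ball of radius $r+1$ around $v$ in the subgraph induced by $T$. If some node lies at distance exactly $r+1$, the output is zero. Otherwise the ball is all of $C_v$.

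Thus $f^{(r)}|_E$ has the form of a network with receptive field $r+1$, sum pooling and linear readout. Its Shapley-Taylor index is $\Psi^k(f^{(r)})$. The radius needed for a given accuracy depends neither on $n$ nor on the depth or readout of the network being explained.

### 4.3 Optimality

**Theorem 4.4 (Sharpness).** The following hold with constants depending only on $k$.

1. For all integers $s\ge1$ and $n\ge Ks$, there are a connected $n$-node graph of maximum degree $3$ and a bounded model $f$ such that $f$ vanishes on all sets of at most $s$ nodes and $\|\Psi^k(f)\|\ge c\sqrt{n/s}$.
2. For all integers $r\ge2$ and $n\ge Kr\ln r$, there are a connected $n$-node graph of maximum degree at most $5$ and a bounded model $f$ such that $f$ vanishes on every set contained in a ball of radius $r$ and $\|\Psi^k(f)\|\ge c\sqrt{n/(r\ln r)}$.

A method that evaluates only such small or local sets cannot distinguish $f$ from $-f$. The bounds therefore apply to every such method, whatever its number of evaluations. For error $\varepsilon\sqrt n$ on large graphs with $\Delta\ge5$, the subgraph size needed is $\Theta(\varepsilon^{-2})$ and the radius needed is $\Theta(\varepsilon^{-2}/\log(1/\varepsilon))$.

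Boundedness can be relaxed up to an exact threshold.

**Corollary 4.5 (Growth threshold).** Let $0\le\alpha<1/2$ and $|f(C)|\le|C|^\alpha$ for all $C$. For $s\ge2k$,
$$
\|\Psi^k(f)-\Psi^k(f_{\le s})\|\le \frac{K\sqrt n\,s^{\alpha-1/2}}{1-2^{\alpha-1/2}}.
$$
For $\alpha=1/2$ and every $s$, the left side can be at least $c\sqrt n$ on graphs of maximum degree $3$.

### 4.4 Complexity Analysis

An algorithm knows $G$ and may query $f$ adaptively on arbitrary node sets. It has *accuracy* $\varepsilon$ if its output satisfies $\mathbb E\|\widehat\Psi-\Psi^k(f)\|^2\le\varepsilon^2n$ for every bounded $f$. Let $Q_{\rm det}$ and $Q_{\rm rand}$ be the smallest query budgets that allow accuracy $\varepsilon$ on all $n$-node graphs of maximum degree at most $\Delta$.

**Theorem 4.6 (Query complexity).** Fix $k\ge1$ and $\Delta\ge3$. There are $\varepsilon_0,c>0$ such that, for $2^{-cn}\le\varepsilon\le\varepsilon_0$ and $n_\varepsilon=\min\{n,\varepsilon^{-2}\}$,
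$$
Q_{\rm det}=n\,2^{\Theta(n_\varepsilon)},\qquad
Q_{\rm rand}=\begin{cases}
\Theta\!\left(\dfrac n{\varepsilon^2\log(1/\varepsilon)}\right),&k=1,\\[3mm]
\Theta\!\left(\dfrac{n\,n_\varepsilon^{\,k-2}}{\varepsilon^2}\right),&k\ge2.
\end{cases}
$$
The upper bounds use only connected subgraphs with $O(\varepsilon^{-2})$ nodes.

The deterministic algorithm computes $\Psi^k(f_{\le s})$ from (1) and (2). The randomized algorithm is as follows, with parameters $s_0$, $s$ and $N$ specified in Appendix A.5.

**Algorithm 1 (Cluster sampling).**

1. Query every $C$ with $|C|\le s_0$ and compute $\Psi_0=\sum_{|C|\le s_0}f(C)a_C$.
2. Repeat the following $N$ times independently.
   - Draw $p\in(0,1)$ with density $\rho(p)=1/(2\sqrt{1-p})$, and draw a uniform node $v$.
   - Make $v$ present, and make each other node present with probability $p$. Grow the cluster $C$ of $v$, stopping if more than $s$ nodes are found.
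   - If $s_0<|C|\le s$, query $f(C)$ and set $Y=\dfrac{np}{|C|\rho(p)}\,k(1-p)^{k-1}f(C)\,\xi_{C,p}$. Otherwise set $Y=0$.
3. Return $\Psi_0$ plus the average of the $N$ vectors $Y$.

Each sample inspects $O(s)$ nodes and has $O(s^k)$ nonzero entries. With sparse output, the algorithm uses $n\cdot\mathrm{poly}(1/\varepsilon)$ arithmetic operations.

For $k\le2$, the randomized query count can also be reached with $s=n$. Locality is what makes the queries small, and it is what yields linear complexity for $k\ge3$ and for deterministic algorithms.

## 5 Percolation-Theoretic Justification

By (1), locality reduces to bounding the Fourier coefficients of a sum over large clusters. The following inequality does this with a constant that is independent of the graph, of $p$ and of $k$.

**Theorem 5.1 (Cluster inequality).** Let $G$ be any finite graph, $p\in(0,1)$, $k\ge1$ and $s>0$. Let $\mathcal B$ be a family of connected sets, each with more than $s$ nodes, and put
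$$
\theta=\frac1n\sum_{C\in\mathcal B}|C|\,P_p(C).
$$
If a bounded model $f$ vanishes outside $\mathcal B$, then
$$
\|\widehat f_p\|_d\le15\,\theta^{1/4}\sqrt{n/s}.
$$

Here $\theta\le1$ is the probability that the cluster of a uniform node belongs to $\mathcal B$.

There are fewer than $n/s$ large clusters. If they were independent, their sum would fluctuate on the scale $\sqrt{n/s}$. They are not independent, since they compete for nodes and share boundaries. The theorem says that, at each fixed Fourier level, this dependence costs only the degree weights.

The inequality also applies to other indices. Taking $p=1/2$ gives the rate of Theorem 4.1 for Banzhaf interactions of $f|_E$. Applying Theorem 4.1 to the line graph gives it for component-additive games whose players are edges.

## 6 Conclusion

For bounded models on bounded-degree graphs, the Myerson-Taylor index is a local quantity. We found the optimal rates in subgraph size and in radius, and the optimal number of model queries. Locality makes the index computable with linearly many evaluations. It also shows that the index can be governed by the behavior of the model on very small fragments.

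**Limitation and future work.** The results are asymptotic, and their constants give no useful guarantee for graphs with a few dozen nodes. They control all but a few entries of the index. An entrywise version is false (Remark A.4), so a single top-ranked motif may still depend on large subgraphs. Logits that grow linearly under sum pooling lie beyond the threshold of Corollary 4.5. Finally, our lower bounds use arbitrary set functions and need not hold for small trained networks. It remains to be measured how strongly such networks depend on fragments in practice.

## A Proofs

We use two published facts about graphs.

- **Counting** (Borgs et al., 2013). In a graph of maximum degree at most $\Delta$, each node lies in at most $(e\Delta)^{j-1}$ connected sets of size $j$.
- **Expanders** (Bollobás, 1988). There is $h\in(0,1]$ with the following property. For every sufficiently large even $w$, some $3$-regular graph $H_w$ on $w$ nodes has at least $h|U|$ edges leaving each set $U$ with $|U|\le w/2$.

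A cluster with at least $j$ nodes contains a connected $j$-set through each of its nodes. The counting bound and a union bound therefore give
$$
\frac1n\sum_{|C|\ge j}|C|\,P_p(C)\le\min\{1,(e\Delta p)^j\}. \tag{3}
$$

### A.1 The Percolation Formula

**Proof of Lemma 3.2.** Put $\sigma=\sqrt{p(1-p)}$. Averaging over the bits in $S$ one at a time gives, for any set function $g$,
$$
\sigma^{-k}\,\mathbb E_p[g(T)\chi_S]=\sum_{U\subseteq V\setminus S}p^{|U|}(1-p)^{n-k-|U|}\,\delta_Sg(U).
$$
Multiply by $k(1-p)^{k-1}$ and integrate. Since
$$
\int_0^1p^{|U|}(1-p)^{n-1-|U|}\,dp=\frac1n\binom{n-1}{|U|}^{-1},
$$
the choice $g=f|_E$ gives the first equality in (1).

Next, $f|_E(T)=\sum_Cf(C)\mathbf 1_{\mathcal E_C}$. The event $\mathcal E_C$ fixes the bits to $1$ on $C$ and to $0$ on $\partial C$, and it leaves the other bits free. Hence $\sigma^{-k}\mathbb E_p[\mathbf 1_{\mathcal E_C}\chi_S]=P_p(C)\xi_{C,p}(S)$. This gives the second equality in (1), and (2) follows. ∎

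### A.2 The Cluster Inequality

Fix $p$. The first lemma is the key step of Schramm and Steif (2010), stated for biased bits.

**Lemma A.1.** Let $g=\sum_{|S|=k}g_S\chi_S$ and $I_i=\sum_{S\ni i}g_S^2$. Suppose a decision tree reveals the random set $J$ of bits, and let $\mathcal F$ be the σ-field generated by its leaves. Then
$$
\mathbb E\big[\mathbb E[g\mid\mathcal F]^2\big]\le\mathbb E\sum_{i\in J}I_i.
$$

**Proof.** At a leaf, the unrevealed bits remain independent Bernoulli$(p)$ variables. Expand $g$ in these bits. The constant coefficient is $\mathbb E[g\mid\mathcal F]$. If $|S|=k$ and $S\cap J=\emptyset$, the coefficient of $\chi_S$ is still $g_S$, because $g$ has no terms of higher degree. Parseval's identity gives
$$
\mathbb E[g^2\mid\mathcal F]\ge\mathbb E[g\mid\mathcal F]^2+\sum_{S\cap J=\emptyset}g_S^2.
$$
Take expectations and use $\mathbb Eg^2=\sum_Sg_S^2$. The left side of the lemma is then at most $\sum_Sg_S^2\,\mathbb P(S\cap J\ne\emptyset)$, which is at most $\mathbb E\sum_{i\in J}I_i$. ∎

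For the next lemma, keep $g$ and $I_i$ as above. Let $N[X]$ denote $X$ together with its neighbors. Choose node weights satisfying $y_v\ge\sum_{i\in N[v]}I_i$, and write $y(X)=\sum_{v\in X}y_v$. Then $\sum_{i\in N[X]}I_i\le y(X)$ for every $X$.

**Lemma A.2.** For every $\lambda>0$,
$$
\sum_{C:\,y(C)\le\lambda}y(C)\,P_p(C)\,\mathbb E[g\mid\mathcal E_C]^2\le\lambda\,y(V).
$$

**Proof.** Fix a node $v$ with $y_v\le\lambda$ and consider the following decision tree. Reveal $x_v$, and stop if it is $0$. Otherwise set $X=\{v\}$. While $y(X)\le\lambda$ and $X$ has an unrevealed neighbor, reveal the first such neighbor in a fixed order, and add it to $X$ if it is present.

Let $X'$ be the value of $X$ just before the last bit is revealed, with $X'=\{v\}$ if only $x_v$ is revealed. Then $J\subseteq N[X']$ and $y(X')\le\lambda$. Thus $\sum_{i\in J}I_i\le\lambda$ at every leaf.

Suppose $v\in C$ and $y(C)\le\lambda$. On $\mathcal E_C$ the budget is never exceeded, and the tree reveals exactly $C\cup\partial C$. So $\mathcal E_C$ is a leaf, and different sets $C$ give different leaves. Lemma A.1 yields
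$$
\sum_{C\ni v,\ y(C)\le\lambda}P_p(C)\,\mathbb E[g\mid\mathcal E_C]^2\le\lambda.
$$
This also holds when $y_v>\lambda$, since the sum is then empty. Multiply by $y_v$ and sum over $v$. ∎

**Proof of Theorem 5.1.** Let $M=\|\widehat f_p\|_d^2$, and assume $M>0$. Take $g_S=\widehat f_p(S)/d(S)$. Then
$$
M=\mathbb E_p[f|_E\cdot g]=\sum_Sd(S)g_S^2=\sum_i(d_i+1)I_i.
$$
Choose
$$
y_v=\frac Mn+\sum_{i\in N[v]}I_i.
$$
Then $y(V)=2M$, and every $C\in\mathcal B$ has $y(C)>sM/n$. For $j\ge0$, put $\lambda_j=2^jsM/n$. The families
$$
\mathcal B_j=\{C\in\mathcal B:\lambda_j<y(C)\le2\lambda_j\}
$$
partition $\mathcal B$. Lemma A.2 with $\lambda=2\lambda_j$ gives
$$
\sum_{C\in\mathcal B_j}P_p(C)\,\mathbb E[g\mid\mathcal E_C]^2\le4M. \tag{4}
$$

Let $N_j=\sum_{C\in\mathcal B_j}P_p(C)$ be the expected number of clusters in $\mathcal B_j$. Clusters are disjoint, so $N_j\le y(V)/\lambda_j=2^{1-j}n/s$. Each set in $\mathcal B$ has more than $s$ nodes, so also $N_j\le\theta n/s$. The geometric mean of these bounds is
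$$
N_j\le\theta^{1/2}\,2^{(1-j)/2}\,n/s.
$$
By $|f|\le1$, the Cauchy-Schwarz inequality and (4),
$$
M=\sum_{C\in\mathcal B}f(C)P_p(C)\,\mathbb E[g\mid\mathcal E_C]
\le\sum_{j\ge0}\sqrt{4MN_j}
\le2\theta^{1/4}\sqrt{\frac{Mn}s}\,\sum_{j\ge0}2^{(1-j)/4}.
$$
The last sum is less than $7.5$. Dividing by $\sqrt M$ completes the proof. ∎

### A.3 Locality

By (1) and the triangle inequality for integrals, every model satisfies
$$
\|\Psi^k(f)\|_d\le k\int_0^1p^{-k/2}(1-p)^{k/2-1}\,\|\widehat f_p\|_d\,dp. \tag{5}
$$

**Proof of Theorem 4.1.** By linearity, we may assume that $f$ is supported on connected sets with more than $s$ nodes. Apply Theorem 5.1 inside (5).

For $k=1$, use $\theta\le1$ and $\int_0^1(p(1-p))^{-1/2}dp=\pi$. The resulting constant is $15\pi<48$.

For $k\ge2$, inequality (3) gives $\theta^{1/4}\le\min\{1,(e\Delta p)^{k/2}\}$. Also $(1-p)^{k/2-1}\le1$. Splitting the integral at $p=1/(e\Delta)$ gives
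$$
\int_0^1\min\{p^{-k/2},(e\Delta)^{k/2}\}\,dp\le(e\Delta)^{k/2-1}\big(1+\ln(e\Delta)\big).
$$
This yields the stated $\kappa_k$. ∎

**Proof of Proposition 4.2.** By (2), $|a_C(S)|\le k$. There are $O(n)$ pairs $(C,S)$ with $|C|\le2k$ and $S\subseteq C\cup\partial C$, and each $S$ occurs in $O(1)$ of them. So $\|\Psi^k(f_{\le2k})\|=O(\sqrt n)$, and Theorem 4.1 bounds the remainder.

For the second claim, let $|C|=k$. Then (2) gives
$$
a_C(C)=\frac k{k+|\partial C|}\ge\frac1{\Delta+1}.
$$
Every node lies in a connected $k$-set, so there are at least $n/k$ such sets. Let $f_0$ take independent uniform signs on them and vanish elsewhere. Then
$$
\mathbb E\|\Psi^k(f_0)\|^2=\sum_{|C|=k}\|a_C\|^2\ge\frac n{k(\Delta+1)^2}.
$$
Fix signs that attain this bound. Overwrite $f$ on the connected $k$-sets by $f_0$, or by $-f_0$. The two resulting indices differ by $2\Psi^k(f_0)$. One of them is therefore at distance at least $\|\Psi^k(f_0)\|$ from $\Psi^k(f)$. ∎

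**Proof of Theorem 4.3.** We may assume that $f$ is supported on connected sets of diameter above $r$. These sets have more than $r\ge4k$ nodes. For each $p$, define
$$
\ell_p=\ln\frac e{1-p},\qquad w_p=\frac{\ln r}{2\Delta\ell_p},\qquad s_p=\frac{rw_p}4.
$$
Split the sets of diameter above $r$ into $\mathcal B'$, those with more than $s_p$ nodes, and $\mathcal B''$, the rest. Let $\theta'$ and $\theta''$ be the corresponding parameters in Theorem 5.1. By (3), both are at most $\min\{1,(e\Delta p)^{4k}\}$.

We claim that $\theta''\le e^{-\sqrt r/4}$. Explore the cluster of a node $v$ in breadth-first generations, and call a nonempty generation *thin* if it has at most $w_p$ nodes. Given the exploration so far, a thin generation has an empty successor with probability at least
$$
(1-p)^{\Delta w_p}\ge e^{-\ell_p\Delta w_p}=r^{-1/2}.
$$
Suppose the cluster belongs to $\mathcal B''$. Some node of it is at distance more than $r/2$ from $v$ within the cluster. Hence at least $r/2$ generations have a nonempty successor. At most $s_p/w_p=r/4$ of them are not thin. So the first $\lceil r/4\rceil$ thin generations all exist and have nonempty successors. This event has probability at most $(1-r^{-1/2})^{r/4}\le e^{-\sqrt r/4}$, which proves the claim.

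It follows that
$$
(\theta')^{1/4}\le(e\Delta p)^{k/2},\qquad(\theta'')^{1/4}\le(e\Delta p)^{k/2}e^{-\sqrt r/32}.
$$
Apply Theorem 5.1 to $\mathcal B'$ with threshold $s_p$, and to $\mathcal B''$ with threshold $r$. We obtain
$$
\|\widehat f_p\|_d\le15(e\Delta p)^{k/2}\left(\sqrt{\frac{8\Delta\ell_p\,n}{r\ln r}}+e^{-\sqrt r/32}\sqrt{\frac nr}\right)\le Kp^{k/2}\sqrt{\frac{\ell_p\,n}{r\ln r}}.
$$
Insert this in (5). The integral $\int_0^1(1-p)^{k/2-1}\sqrt{\ell_p}\,dp$ is finite for every $k\ge1$, and the theorem follows. ∎

### A.4 Hard Instances

All lower bounds use one construction. With $h$ as in the expander fact, put $\gamma=h/48$ and $\beta=\gamma^2/16$.

**Lemma A.3.** For each $k$ there are $c_0>0$ and an even $w_0$ with the following property. Let $w\ge w_0$ be even, let $1\le L\le e^{\beta w}$ be an integer, and suppose $m=wL\le n$. Put $t=\lfloor n/m\rfloor$. There is a connected $n$-node graph, of maximum degree $3$ if $L=1$ and at most $5$ otherwise, with a family $\mathcal A$ of connected sets such that:

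- (a) each $C\in\mathcal A$ has more than $m/2$ nodes and contains two nodes at graph distance at least $L-1$;
- (b) the vectors $a_C$, for $C\in\mathcal A$, are supported on a common set of $D\le tm^k$ coordinates;
- (c) $\|a_C\|\le2^{-\beta m}$ for each $C\in\mathcal A$;
- (d) $A:=\sum_{C\in\mathcal A}\|a_C\|\ge c_0\,t\,m^{k/2}$.

**Proof.** A *block* consists of $L$ copies of $H_w$, called *slices*, with corresponding nodes of consecutive slices joined. Choose an edge $oo'$ on a cycle of the first slice. Take $t$ blocks and delete $oo'$ from each. Join $o'$ in each block to $o$ in the next block. Attach the remaining nodes as a path at the last $o'$. The graph is connected and has the stated degrees.

Let $\mathcal A$ consist of the connected sets $C$ that lie in one block, avoid its nodes $o$ and $o'$, contain more than $w/2$ nodes of each of its slices, and satisfy $|\partial C|\ge\beta m$.

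Give each node its slice number, and give the extra path the number $1$. This number changes by at most one along an edge, which proves (a). Each set $C\cup\partial C$ stays within one block, which proves (b).

For $C\in\mathcal A$, both exponents in (2) are at least $\beta m-k$. Thus $\|a_C\|\le km^{k/2}4^{k-\beta m}$, which gives (c) when $w_0$ is large.

To prove (d), fix a block and let $1-2\gamma\le p\le1-\gamma$. Consider the event that $o$ and $o'$ are absent and that each slice has between $\gamma w/2$ and $3\gamma w$ absent nodes other than $o,o'$. By Hoeffding's inequality, a given slice violates the second condition with probability at most $2e^{-\gamma^2w/8}=2e^{-2\beta w}$. Since $L\le e^{\beta w}$, the event has probability at least $\gamma^2/2$ for large $w_0$.

On this event, the set $Z$ of absent nodes in any slice satisfies
$$
\gamma w/2\le|Z|\le3\gamma w+2<hw/12.
$$
We claim that $H_w-Z$ has a component with more than $w/2$ nodes. Otherwise some union $U$ of its components has size between $w/4$ and $w/2$. All edges leaving $U$ end in $Z$, so $hw/4\le3|Z|$, a contradiction.

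The large components of consecutive slices contain a pair of corresponding nodes. They therefore all lie in one cluster $C$, which stays in the block because $o$ and $o'$ are absent. In each slice, the set $W$ of nodes outside $C$ satisfies $\gamma w/2\le|W|<w/2$. At least $h|W|$ edges of the slice join $W$ to $C$. So at least $h|W|/3\ge h\gamma w/6\ge\beta w$ nodes of the slice belong to $\partial C$. Thus $C\in\mathcal A$.

Summing over blocks and integrating over $p$, we obtain
$$
\sum_{C\in\mathcal A}\int_{1-2\gamma}^{1-\gamma}P_p(C)\,dp\ge\frac{t\gamma^3}2. \tag{6}
$$
For every $k$-set $S\subseteq C$, Lemma 3.2 gives
$$
a_C(S)\ge\gamma^{k-1}\int_{1-2\gamma}^{1-\gamma}P_p(C)\,dp. \tag{7}
$$
Each $C\in\mathcal A$ has at least $(m/(2k))^k$ such subsets. Together, (6) and (7) prove (d) with $c_0=\gamma^{k+2}(2k)^{-k/2}/2$. ∎

**Remark A.4 (No entrywise locality).** For $k=1$, (6) and (7) give $\sum_i\sum_{C\in\mathcal A}|a_C(i)|\ge\gamma^3n/8$. So some node $i$ has $\sum_{C\in\mathcal A}|a_C(i)|\ge\gamma^3/8$. The model equal to $\operatorname{sign}a_C(i)$ on $\mathcal A$ and zero elsewhere gives this node a Myerson value of at least $\gamma^3/8$. Yet it vanishes on all sets of at most $m/2$ nodes, and $m$ can be arbitrarily large.

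**Lemma A.5.** For every $\mathcal A'\subseteq\mathcal A$, some bounded model supported on $\mathcal A'$ satisfies
$$
\|\Psi^k(f)\|\ge\frac1{2\sqrt D}\sum_{C\in\mathcal A'}\|a_C\|.
$$

**Proof.** Let $B$ be the maximum of $\|\Psi^k(f)\|$ over these models. For $u\in\mathbb R^D$, the choice $f(C)=\operatorname{sign}\langle u,a_C\rangle$ shows that $\sum_{C\in\mathcal A'}|\langle u,a_C\rangle|\le B\|u\|$. Average over a standard Gaussian $u$. This gives $\sqrt{2/\pi}\sum_{C\in\mathcal A'}\|a_C\|\le B\sqrt D$. ∎

**Proof of Theorem 4.4.** Lemmas A.3 and A.5 give a bounded model supported on $\mathcal A$ with
$$
\|\Psi^k(f)\|\ge\frac{c_0}2\sqrt t\ge\frac{c_0}3\sqrt{\frac nm}.
$$
For part 1, take $L=1$ and $w=\max\{2s,w_0\}$.

For part 2, take $L=2r+2$, and let $w$ be the least even integer that is at least $\max\{w_0,\beta^{-1}\ln L\}$. Then $m=O(r\ln r)$. By (a), no member of $\mathcal A$ fits in a ball of radius $r$. ∎

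**Proof of Corollary 4.5.** On sets with $2^js<|C|\le2^{j+1}s$, the model is at most $(2^{j+1}s)^\alpha$ in absolute value. By Theorem 4.1, these sets contribute at most $K(2^{j+1}s)^\alpha\sqrt{n/(2^js)}$. Summing over $j\ge0$ gives the bound. For $\alpha=1/2$, multiply the model in part 1 of Theorem 4.4 by $\sqrt s$. ∎

### A.5 Query Complexity

**Proposition A.6 (Upper bounds).** The upper bounds in Theorem 4.6 hold.

**Proof.** By Theorem 4.1, we can choose an integer $s=\Theta(\varepsilon^{-2})$ with $s\ge\max\{2k,\varepsilon^{-2}\}$ such that
$$
\|\Psi^k(f)-\Psi^k(f_{\le s})\|^2\le\varepsilon^2n/2. \tag{8}
$$
There are at most $n(e\Delta)^{\min\{s,n\}}$ connected sets of size at most $s$. Querying all of them proves the deterministic bound.

For Algorithm 1, take
$$
s_0=\begin{cases}\max\{2,\lfloor\ln(1/\varepsilon)/\ln(e\Delta)\rfloor\},&k=1,\\ 2k,&k\ge2.\end{cases}
$$
Step 1 uses $O(n/\varepsilon)$ queries when $k=1$, and $O(n)$ queries when $k\ge2$.

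Put $\Lambda=1/s_0$ for $k=1$, and $\Lambda=\min\{s,n\}^{k-2}$ for $k\ge2$. All sums below run over $s_0<|C|\le s$. On this range, $|C|^{k-2}\le\Lambda$.

Given $p$, Step 2 draws $C$ with probability $|C|P_p(C)/(np)$. By Lemma 3.2, $\mathbb EY=\sum_Cf(C)a_C$. The output therefore has mean $\Psi^k(f_{\le s})$. Using $|f|\le1$ and $p\le1$, we also have
$$
\mathbb E\|Y\|^2\le2k^2n\int_0^1(1-p)^{2k-3/2}\sum_C\frac{P_p(C)}{|C|}\,\|\xi_{C,p}\|^2\,dp. \tag{9}
$$
The definition of $\xi_{C,p}$ gives
$$
\|\xi_{C,p}\|^2\le\left(\frac{|C|}{p^2}+\frac{|\partial C|}{(1-p)^2}\right)^k\le2^k\left(\frac{|C|^k}{p^{2k}}+\frac{|\partial C|^k}{(1-p)^{2k}}\right).
$$
Since $s_0\ge2k$, inequality (3) yields
$$
\sum_CP_p(C)|C|^{k-1}\le\Lambda n(e\Delta p)^{2k}.
$$
Next, $|\partial C|\le\Delta|C|$, and each absent node borders at most $\Delta$ clusters. Hence
$$
\sum_CP_p(C)\frac{|\partial C|^k}{|C|}\le\Delta^{k-1}\Lambda\sum_CP_p(C)|\partial C|\le\Delta^k\Lambda n(1-p).
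$$
Substituting in (9) gives
$$
\mathbb E\|Y\|^2\le2^{k+1}k^2\Lambda n^2\int_0^1\Big((e\Delta)^{2k}+\Delta^k(1-p)^{-1/2}\Big)\,dp=O(\Lambda n^2).
$$
So $N=O(\Lambda n/\varepsilon^2)$ samples make the total variance at most $\varepsilon^2n/2$. Together with (8), this proves the randomized bounds. ∎

For the lower bounds, use Lemma A.3 with $L=1$ and an even $m\in[w_0,n]$. Recall that $t\ge n/(2m)$. The condition $2^{-cn}\le\varepsilon\le\varepsilon_0$ lets us assume that both $n$ and $1/\varepsilon$ exceed any fixed constant.

**Proposition A.7 (Deterministic lower bound).** $Q_{\rm det}\ge n\,2^{\Omega(n_\varepsilon)}$.

**Proof.** Suppose an algorithm makes at most $(c_0/2)t\,2^{\beta m}$ queries. Answer all of them with zero, and let $\mathcal A'$ be the unqueried part of $\mathcal A$. By (c) and (d),
$$
\sum_{C\in\mathcal A'}\|a_C\|\ge(c_0/2)\,t\,m^{k/2}.
$$
Lemma A.5 gives a bounded $f$ supported on $\mathcal A'$ with $\|\Psi^k(f)\|\ge(c_0/6)\sqrt{n/m}$. The algorithm returns the same output for $f$ and $-f$, so its error on one of them is at least this large.

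Let $m$ be the largest even integer not exceeding $\min\{n,c_0^2/(40\varepsilon^2)\}$. The error then exceeds $\varepsilon\sqrt n$. Since $m=\Theta(n_\varepsilon)$ is large,
$$
Q_{\rm det}>\frac{c_0n}{4m}\,2^{\beta m}\ge n\,2^{\beta m/2}. \qquad\blacksquare
$$

The randomized bound uses the argument behind the multivariate van Trees inequality (Gill and Levit, 1995). We give it in full for adaptive queries.

**Lemma A.8.** On the graph of Lemma A.3, an algorithm with $Q$ queries and accuracy $\varepsilon$ satisfies
$$
\frac{0.3A}{\sqrt{D+Q}}\le\varepsilon\sqrt n+\sqrt{2^{-\beta m}A}.
$$

**Proof.** Let $u$ be a standard Gaussian vector in $\mathbb R^D$. For $C\in\mathcal A$, put $b_C=a_C/\|a_C\|$ and $z_C=\langle u,b_C\rangle$. Let $\varphi(z)=\frac12\sin z$.

Given $u$, draw independent signs $f(C)$ with means $\varphi(z_C)$ for $C\in\mathcal A$, and set $f=0$ elsewhere. The conditional mean of the index is
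$$
\mu(u)=\sum_{C\in\mathcal A}\varphi(z_C)\,a_C.
$$
Conditional independence and (c) give
$$
\mathbb E\|\Psi^k(f)-\mu(u)\|^2\le\sum_{C\in\mathcal A}\|a_C\|^2\le2^{-\beta m}A. \tag{10}
$$

Fix the internal randomness of the algorithm. We may assume that it queries only members of $\mathcal A$, never repeats a query, and outputs a vector in $\mathbb R^D$. A transcript $\tau$ lists the queries $C_l$ and their answers $\eta_l\in\{\pm1\}$. With $\pi$ the Gaussian density, the joint density of $(u,\tau)$ is
$$
q_\tau(u)=\pi(u)\prod_l\frac{1+\eta_l\varphi(z_{C_l})}2.
$$
Its score is
$$
\Gamma=\nabla_u\ln q_\tau(u)=-u+\sum_l\frac{\eta_l\varphi'(z_{C_l})}{1+\eta_l\varphi(z_{C_l})}\,b_{C_l}.
$$
Given $u$ and the earlier answers, each summand has mean zero. Its expected squared norm is $\varphi'^2/(1-\varphi^2)\le1/3$. The summands are therefore orthogonal to each other and to $u$, so $\mathbb E\|\Gamma\|^2\le D+Q$.

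There are finitely many transcripts, and each $q_\tau$ is smooth with Gaussian decay. Integration by parts gives
$$
\mathbb E\langle\widehat\Psi-\mu(u),\Gamma\rangle
=\sum_\tau\int\langle\widehat\Psi(\tau)-\mu(u),\nabla q_\tau(u)\rangle\,du
=\mathbb E\operatorname{div}\mu(u).
$$
Each $z_C$ is standard normal, so
$$
\mathbb E\operatorname{div}\mu(u)=\sum_{C\in\mathcal A}\|a_C\|\,\mathbb E\varphi'(z_C)=\frac A{2\sqrt e}\ge0.3A.
$$
By the Cauchy-Schwarz inequality, $\mathbb E\|\widehat\Psi-\mu(u)\|^2\ge(0.3A)^2/(D+Q)$. This bound persists after averaging over the internal randomness. Combining it with (10) and the triangle inequality in $L^2$ proves the lemma. ∎

**Proof of Theorem 4.6.** By Propositions A.6 and A.7, only the randomized lower bounds remain. Lemma A.8 implies
$$
D+Q\ge\frac1{50}\min\left\{\frac{A^2}{\varepsilon^2n},\ 2^{\beta m}A\right\}.
$$
Choose a constant $K_1$ large enough that $m\ge K_1\ln(1/\varepsilon)$ implies both $m\ge w_0$ and $2^{\beta m/2}\ge\max\{\varepsilon^{-2},m^{k/2}\}$. For such $m$, the bound $A\ge(c_0/2)\,n\,m^{k/2-1}$ gives
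$$
D+Q\ge c_1\frac{nm^{k-2}}{\varepsilon^2}
$$
for a constant $c_1>0$. Since $D\le nm^{k-1}$, we conclude that
$$
Q\ge\frac{c_1}2\cdot\frac{nm^{k-2}}{\varepsilon^2}
\qquad\text{for every even } m \text{ with}\qquad
K_1\ln\frac1\varepsilon\le m\le\min\left\{n,\frac{c_1}{2\varepsilon^2}\right\}.
$$
If $c$ and $\varepsilon_0$ are small enough, this range contains an even integer whenever $2^{-cn}\le\varepsilon\le\varepsilon_0$. For $k=1$, take the smallest one, which is $\Theta(\log(1/\varepsilon))$. For $k\ge2$, take the largest one, which is $\Theta(n_\varepsilon)$. These choices give the stated lower bounds. ∎
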